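# Fixed Multipliers and Nonsmooth Alternative Theorems without Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a closed subset of a Banach space whose Clarke tangent vectors are realized by continuous deformations, for example a closed convex set or a finite union of polyhedra in $\mathbb R^n$. We prove that if a finite system of locally Lipschitz inequalities and equalities is inconsistent on $S$, then one Lagrangian, with a fixed nonzero multiplier, has a nonnegative generalized stationary value. No convexity, attainment or constraint qualification is assumed. We deduce that the attainment hypothesis can be removed from the alternative theorems of Sach, Lee and Kim when the data are invex-infine at every point of $S$ and each Lagrangian satisfies its own Kurdyka–Łojasiewicz inequality on bands of levels. Solvability then becomes approximate in their first theorem, and a Slater type condition replaces the constraint qualification in the second. The inequality is automatic for piecewise linear-quadratic data on finite unions of polyhedra, a conclusion that fails for cubic data. The multiplier rule fails for arbitrary closed sets and for the limiting subdifferential.

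## 1. Introduction

Invexity, which goes back to Hanson [16], turns stationarity into global optimality. Sach, Lee and Kim [22] adapted it to equality constraints through the notion of an invex-infine map. They proved alternative theorems for the system

$$g(x)\le 0,\quad h(x)=0,\quad x\in S, \tag{1.1}$$

and for (1.1) together with $f(x)<0$. These results, like the invex Gordan theorem of [7], assume that the maximum of the functions involved attains its minimum on $S$. The minimizer supplies a stationary point of a Lagrangian, and invexity does the rest. The convex theorem of Fan, Glicksberg and Hoffman [13] needs no such assumption.

The invex-infine notion was later carried over to the limiting subdifferential [9], and invexity with a common kernel was characterized through linear combinations [18, 20]. Alternative theorems without attainment are known under convexity conditions on the image of the data or related global conditions [14, 21]. A multiplier rule at infinity for convex programs is given in [3].

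The difficulty in the invex case is the following. Without a minimizer, Ekeland's principle gives almost stationary points $x_k$ of Lagrangians with *varying* multipliers $\lambda_k$. Since subgradients may be unbounded along $(x_k)$, one cannot replace $\lambda_k$ by its limit. This paper has three aims:

1. To prove that a *fixed* multiplier exists nevertheless, for arbitrary finite systems of locally Lipschitz functions on a closed set with continuous tangents (Definition 2.1, Theorem 3.1).
2. To derive alternative theorems without attainment, and a characterization of proper efficiency, from a condition imposed on each Lagrangian separately (Theorems 4.1–4.3). Everywhere invex-infine piecewise linear-quadratic data on a finite union of polyhedra always satisfy it (Corollary 4.1).
3. To show by examples that the restrictions on the subdifferential, the set and the degree cannot be dropped.

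The closest predecessors of Theorem 3.1 known to us concern global inversion. Nollet and Xavier [19] proved that a local diffeomorphism of $\mathbb R^n$ is bijective if each nonzero linear combination of its components satisfies the Palais–Smale condition. Balreira [2] obtained a topological version. The idea of treating the linear combinations one at a time and then assembling them topologically comes from these papers. Here the map may be nonsmooth and singular, the domain may be a constraint set of infinite dimension, and inequalities are allowed.

Our hypotheses do not contain those of [22], where $S$ is any closed subset of $\mathbb R^n$ and invexity is needed only at the minimizer. Having no minimizer, we use invexity throughout $S$, and Example 3.2 shows that some condition on $S$ becomes necessary.

Section 2 collects the tools. Section 3 contains the multiplier rule. Section 4 contains the alternative theorems and the application to vector optimization.

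## 2. Preliminaries

Throughout, $X$ is a real Banach space and $S\subset X$ is nonempty and closed. Inequalities between vectors are componentwise. On $\mathbb R^N$ we write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $B(a,\delta)$ denotes an open ball.

For a locally Lipschitz $L:X\to\mathbb R$, the symbols $L^0(x;v)$, $\partial L(x)$, $T_S(x)$ and $N_S(x)$ denote the Clarke directional derivative, subdifferential, tangent cone and normal cone. We use the following facts from [10, Chapter 2].

- The set $\partial L(x)$ is convex and weak\* compact, with support function $L^0(x;\cdot)$.
- One has $\partial(\sum\lambda_iL_i)(x)\subset\sum\lambda_i\partial L_i(x)$ for all real $\lambda_i$.
- The cone $T_S(a)=\{v:d_S^0(a;v)=0\}$ is closed and convex, with polar $N_S(a)$.
- One has $v\in T_S(a)$ if and only if, for all $a_k\to a$ in $S$ and $t_k\downarrow0$, there are $v_k\to v$ with $a_k+t_kv_k\in S$.

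For $x\in S$ put

$$\nu_L(x)=\operatorname{dist}\big(0,\partial L(x)+N_S(x)\big).$$

The point $x$ is *stationary* if $\nu_L(x)=0$, that is, if $0\in\partial L(x)+N_S(x)$. Every minimizer of $L$ on $S$ is stationary.

We also need Ekeland's principle [1] in this form. Let $\Psi$ be continuous and bounded below on a complete metric space. For every $H_0$ and $\kappa>0$ there is $H$ with $\Psi(H)\le\Psi(H_0)$ and $\Psi(H')\ge\Psi(H)-\kappa\,d(H,H')$ for all $H'$.

DEFINITION 2.1. The set $S$ has *continuous tangents* if for all $a\in S$, $v\in T_S(a)$ and $\varepsilon>0$ there are $\delta>0$ and a continuous map $\vartheta:(S\cap B(a,\delta))\times[0,\delta]\to S$ such that

$$\|\vartheta(y,t)-y-tv\|\le\varepsilon t.$$

Tangent vectors of this kind were introduced by Campa and Degiovanni [8].

PROPOSITION 2.1. *The set $S$ has continuous tangents in each of the following cases:*

*(a) $S$ is convex;*

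*(b) $S$ is a finite union of polyhedra in $\mathbb R^n$;*

*(c) each $a\in S$ has a neighbourhood $U$ in $X$ and a continuous map $r:U\to S$ with $\|r(y)-y\|\le\kappa\,d_S(y)$ for some $\kappa$.*

Condition (c) is a local form of the notion of an $\mathcal L$-retract [5]. It holds whenever $S$ is locally a Lipschitz retract.

*Proof.* (a) Here $T_S(a)$ is the closure of the cone generated by $S-a$. Choose $z\in S$ and $\tau\ge0$ with $\|\tau(z-a)-v\|<\varepsilon/2$. Put $\vartheta(y,t)=y+t\tau(z-y)$ and take $\delta\tau\le\min\{1,\varepsilon/2\}$.

(b) Near the origin, $S-a$ coincides with a closed cone $P$, not necessarily convex. Let $p\in P$ and $t>0$. The sequential description of $T_S(a)$, with $a_k=a+p/k$ and $t_k=t/k$, gives $v_k\to v$ with $p+tv_k\in P$ for large $k$. Hence $p+tv\in P$, and $\vartheta(y,t)=y+tv$ works.

(c) Take $\vartheta(y,t)=r(y+tv)$ and use $d_S^0(a;v)=0$. □

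PROPOSITION 2.2. *Let $S$ have continuous tangents, and let $a\in S$ and $\nu_L(a)>\sigma>0$. Then there are $\delta>0$ and a continuous map $\vartheta:(S\cap B(a,2\delta))\times[0,\delta]\to S$ with*

$$\|\vartheta(y,t)-y\|\le2t,\qquad L(\vartheta(y,t))\le L(y)-\sigma t.$$

*Proof.* Let $B^*$ be the closed unit ball of $X^*$. The convex set $\partial L(a)+\sigma B^*+N_S(a)$ is weak\* closed and does not contain $0$. Strict separation gives a unit vector $v\in T_S(a)$ with $L^0(a;v)<-\sigma$. Let $\ell$ be a Lipschitz constant of $L$ near $a$, and choose $\varepsilon\in(0,1)$ with $L^0(a;v)+\ell\varepsilon<-\sigma$. The map of Definition 2.1 then has both properties for small $\delta$. □

## 3. Generalized Stationary Values and Fixed Multipliers

A *weight* is a continuous nondecreasing function $\omega:[0,\infty)\to(0,\infty)$ with $\int_0^\infty dr/\omega(r)=\infty$, as in Zhong [23]. The next inequality is a weighted, nonlocal form of the Kurdyka–Łojasiewicz inequality [17].

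DEFINITION 3.1. A locally Lipschitz function $L$ has the *KL property on $S$ at the level* $c\in\mathbb R$ if there are $\varepsilon>0$, a weight $\omega$, and a continuous function $\varphi$ on $[0,\varepsilon]$ with $\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $(0,\varepsilon)$, such that

$$\varphi'(L(x)-c)\,\omega(\|x\|)\,\nu_L(x)\ge1\quad\text{whenever }x\in S,\ c<L(x)<c+\varepsilon. \tag{3.1}$$

The number $c$ is a *generalized stationary value* of $L$ if this property fails at $c$, or if $L(x)=c$ at some stationary point $x$.

Adding a constant to $L$, or multiplying it by a positive number, transforms these values in the same way.

REMARK 3.1. Every generalized stationary value $c$ is the level of a Cerami sequence: there are $x_k\in S$ with

$$L(x_k)\to c,\qquad(1+\|x_k\|)\,\nu_L(x_k)\to0. \tag{3.2}$$

Indeed, take either a constant sequence, or points violating (3.1) for $\varepsilon=1/k$, $\varphi(t)=kt$ and $\omega(r)=1+r$.

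A continuous function on $\mathbb R^n$ is *piecewise linear-quadratic* if $\mathbb R^n$ is a finite union of polyhedra on each of which it is a polynomial of degree at most two. Such functions are locally Lipschitz and form a vector space.

PROPOSITION 3.1. *If $L$ is piecewise linear-quadratic and $S$ is a finite union of polyhedra, then $L$ has the KL property on $S$ at every level.*

*Proof.* Take finitely many hyperplanes that define all the polyhedra involved. Their sign vectors partition $\mathbb R^n$ into relatively open convex faces. The set $S$ is a union of faces, and on the closure of each face $E$ the function $L$ equals a polynomial $Q_E$ of degree at most two. Let $\nabla_E$ denote the gradient within $\operatorname{aff}E$. We first show the following elementary case of the projection formula of [6]:

$$\nu_L(x)\ge|\nabla_EQ_E(x)|\qquad(x\in E\subset S). \tag{3.3}$$

Let $d$ be parallel to $E$. For $y$ near $x$ and small $t$, the points $y$ and $y+td$ lie in one face $E'$, whose closure contains $E$. It follows that $\pm d\in T_S(x)$. Since $Q_{E'}=Q_E$ on $E$, it also follows that $L^0(x;\pm d)=\pm\langle\nabla_EQ_E(x),d\rangle$. So every $\zeta\in\partial L(x)+N_S(x)$ satisfies $\langle\zeta,d\rangle=\langle\nabla_EQ_E(x),d\rangle$. This gives (3.3).

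If the affine map $\nabla_EQ_E$ has no zero on $\operatorname{aff}E$, its norm is bounded away from zero. Otherwise, diagonalizing $Q_E$ at a zero gives constants $c_E$ and $\kappa_E>0$ with $|\nabla_EQ_E|^2\ge\kappa_E|Q_E-c_E|$ on $\operatorname{aff}E$.

Given $c$, choose $\varepsilon\in(0,1]$ so that no $c_E$ lies in $(c,c+2\varepsilon]$. If $c<L(x)<c+\varepsilon$, then $|L(x)-c_E|\ge L(x)-c$ for every $c_E$. Hence $\nu_L(x)^2\ge\kappa(L(x)-c)$ with $\kappa>0$ independent of $x$. Thus (3.1) holds with $\omega=1$ and $\varphi(t)=2\sqrt{t/\kappa}$. □

For a nonempty compact set $K\subset S$, let $\Gamma(L,K)$ be the set of continuous maps $H:K\times[0,1]\to S$ such that

$$H(x,0)=x,\qquad L(H(x,s))\le L(x)\quad\text{for all }x,s.$$

This set contains the map $(x,s)\mapsto x$ and is complete in the supremum norm. Put

$$\Phi(H)=\max_{x\in K}L(H(x,1)),\qquad c(L,K)=\inf_{H\in\Gamma(L,K)}\Phi(H)\in[-\infty,\infty).$$

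The number $c(L,K)$ depends only on the restriction of $L$ to $S$.

The next proof follows the usual minimax argument by Ekeland's principle [1], with local deformations glued as in [11].

LEMMA 3.1. *Let $S$ have continuous tangents. If $c=c(L,K)$ is finite, then it is a generalized stationary value of $L$.*

*Proof.* For $H\in\Gamma=\Gamma(L,K)$, let $M(H)$ be the compact set of points of $H(K\times\{1\})$ at which $L=\Phi(H)$.

*Claim.* Let $\sigma\ge0$, and suppose that $\nu_L>\sigma$ on $M(H)$. Then there are $\sigma'>\sigma$ and, for all small $t>0$, maps $H_t\in\Gamma$ with

$$\|H_t-H\|\le2t,\qquad\Phi(H_t)\le\Phi(H)-\sigma't. \tag{3.4}$$

To prove this, apply Proposition 2.2 at each $a\in M(H)$ with a rate in $(\sigma,\nu_L(a))$. Finitely many of the resulting balls $B(a_i,\delta_i)$, $i=1,\dots,j$, cover $M(H)$. Let $\vartheta_i$ be the corresponding maps, and let $\sigma'$ be the least of their rates. Choose continuous functions $\chi_i\ge0$, vanishing outside $B(a_i,\delta_i)$, with $\sum\chi_i\le1$ everywhere and $\sum\chi_i=1$ on an open set $O\supset M(H)$.

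For $y\in S$ and $0\le t\le\min_i\delta_i/2$, put $y_0=y$ and

$$y_i=\begin{cases}\vartheta_i(y_{i-1},t\chi_i(y))&\text{if }\chi_i(y)>0,\\ y_{i-1}&\text{otherwise.}\end{cases}$$

By induction, $\|y_i-y_{i-1}\|\le2t\chi_i(y)$. This estimate shows that each $y_i$ is well defined and continuous in $(y,t)$. The map $\vartheta(y,t)=y_j$ satisfies

$$\|\vartheta(y,t)-y\|\le2t,\qquad L(\vartheta(y,t))\le L(y)-\sigma't\textstyle\sum_i\chi_i(y).$$

Set $H_t(x,s)=\vartheta(H(x,s),st)$. Then $H_t\in\Gamma$. On the compact set $H(K\times\{1\})\setminus O$ the function $L$ stays below $\Phi(H)$ by a positive constant. So (3.4) holds for small $t$, and the claim is proved.

Now suppose that $c$ is not a generalized stationary value. Take $\varepsilon,\varphi,\omega$ as in (3.1), and extend $\varphi$ by the constant $\varphi(\varepsilon)$ on $[\varepsilon,\infty)$. The function $W(r)=\int_0^r d\rho/\omega(\rho)$ is concave, increasing and unbounded. Choose $H_0\in\Gamma$ with $\Phi(H_0)<c+\varepsilon$. Then choose $\theta\in(0,1/8)$ so small that the continuous nonnegative function

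$$\Psi(H)=\varphi(\Phi(H)-c)+\theta W(\|H\|)$$

satisfies $\Psi(H_0)<\varphi(\varepsilon)$. Define $R$ by $\theta W(R)=\Psi(H_0)$.

Apply Ekeland's principle with $\kappa=\theta/\omega(R)$. The resulting $H$ has $\|H\|\le R$ and $\tau:=\Phi(H)-c\in[0,\varepsilon)$. By the concavity of $W$ and the monotonicity of $\omega$,

$$\varphi(\Phi(H')-c)\ge\varphi(\tau)-\frac{2\theta}{\omega(\|H\|)}\|H'-H\|\qquad(H'\in\Gamma). \tag{3.5}$$

If $\tau=0$, then $M(H)$ contains no stationary point. The claim with $\sigma=0$ gives $\Phi(H_t)<c$, which is impossible.

If $\tau>0$, then (3.1) shows that the claim applies with $\sigma=1/\big(2\varphi'(\tau)\omega(\|H\|)\big)$. From (3.4) and (3.5) we get

$$\varphi(\tau)-\varphi(\tau-\sigma t)\le\frac{4\theta t}{\omega(\|H\|)}.$$

Dividing by $t$ and letting $t\downarrow0$ gives $1/2\le4\theta$, a contradiction. □

Let $C\subset\mathbb R^N$ be a closed convex cone with dual cone $C^*=\{\lambda:\langle\lambda,z\rangle\ge0\ \forall z\in C\}$. For $G:X\to\mathbb R^N$ write

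$$L_\lambda=\langle\lambda,G\rangle,\qquad\Omega=\{\lambda\in C^*:|\lambda|=1\}.$$

The next lemma assembles deformations belonging to different multipliers, with no uniformity assumed. Its last step is the fixed point argument familiar from the excess demand lemma [12].

LEMMA 3.2. *Let $G$ be continuous. Suppose that $c(L_\lambda,K)<0$ for every $\lambda\in\Omega$ and every nonempty compact $K\subset S$. Then $0\in\operatorname{int}(G(S)+C)$.*

*Proof.* If $\Omega$ is empty, then $C=\mathbb R^N$. So assume $\Omega\ne\emptyset$.

*Step 1: finite families of deformations.* Fix $x_*\in S$ and put $K_0=\{x_*\}$ and $\varepsilon_0=1$. Let $0\le k\le N$, and suppose that a compact set $K_k\subset S$ and a number $\varepsilon_k>0$ are given.

For each $\lambda\in\Omega$ choose $H_\lambda\in\Gamma(L_\lambda,K_k)$ with

$$a_\lambda:=-\max_{x\in K_k}L_\lambda(H_\lambda(x,1))>0.$$

The set $H_\lambda(K_k\times[0,1])$ is compact and contains $K_k$. On it, $|L_\mu-L_\lambda|\le\frac12\min\{\varepsilon_k,a_\lambda\}$ for all $\mu$ in some open neighbourhood $V_\lambda$ of $\lambda$ in $\Omega$. Choose a finite subcover $\{V_\lambda:\lambda\in F_k\}$, and let $\delta_k=\min_{\lambda\in F_k}a_\lambda/2$. For $\lambda\in F_k$, $\mu\in V_\lambda$, $x\in K_k$ and $s\in[0,1]$ we then have

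$$L_\mu(H_\lambda(x,s))\le L_\mu(x)+\varepsilon_k,\qquad L_\mu(H_\lambda(x,1))\le-\delta_k. \tag{3.6}$$

Continue with

$$K_{k+1}=\bigcup_{\lambda\in F_k}H_\lambda(K_k\times[0,1]),\qquad\varepsilon_{k+1}=\frac{\min\{\delta_0,\dots,\delta_k\}}{N+1}.$$

*Step 2: gluing.* By the Lebesgue number lemma, there is $r>0$ such that each subset of $\Omega$ of diameter at most $r\sqrt N$ lies in a member of each of the $N+1$ covers just constructed.

For $k=0,\dots,N$, let $Z_k$ be the set of points of $\mathbb R^N$ with at least one coordinate in $r(\mathbb Z+k/(N+1))$. A given coordinate meets this condition for at most one $k$, so $\bigcap_kZ_k=\emptyset$. The functions

$$\rho_k(\mu)=\frac{\operatorname{dist}(\mu,Z_k)}{\max_j\operatorname{dist}(\mu,Z_j)}$$

are therefore continuous, with $\rho_k=0$ on $Z_k$ and $\max_k\rho_k=1$.

The components of $\mathbb R^N\setminus Z_k$ are open cubes of side $r$. For each of the finitely many such cubes $Q$ that meet $\Omega$, choose $\lambda\in F_k$ with $Q\cap\Omega\subset V_\lambda$. Denote the corresponding deformation of $K_k$ by $H_{k,Q}$. Define $\pi_k:\Omega\times[0,1]\to K_k$ by $\pi_0=x_*$ and

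$$\pi_{k+1}(\mu,s)=\begin{cases}H_{k,Q}\big(\pi_k(\mu,s),\,s\rho_k(\mu)\big)&\text{if }\mu\in Q,\\ \pi_k(\mu,s)&\text{if }\mu\in Z_k.\end{cases}$$

The two formulas agree on the boundary of $Q$, so each $\pi_k$ is continuous. Moreover $\pi_k(\mu,0)=x_*$. Hence $\pi(s\mu)=\pi_{N+1}(\mu,s)$ defines a continuous map from the compact convex set $D=\{\lambda\in C^*:|\lambda|\le1\}$ into $S$.

Given $\mu\in\Omega$, take $k$ with $\rho_k(\mu)=1$. By (3.6), $L_\mu(\pi_{k+1}(\mu,1))\le-\delta_k$. There are at most $N$ later steps, and each raises $L_\mu$ by at most $\delta_k/(N+1)$. With $\delta=\min_k\delta_k/(N+1)$ we obtain

$$\langle\mu,G(\pi(\mu))\rangle\le-\delta\qquad(\mu\in\Omega). \tag{3.7}$$

*Step 3: a fixed point.* Let $|y|<\delta$ and $z(\lambda)=G(\pi(\lambda))-y$. Let $P_D$ be the metric projection onto $D$. By Brouwer's theorem, $\lambda\mapsto P_D(\lambda+z(\lambda))$ has a fixed point $\bar\lambda\in D$. Thus

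$$\langle z(\bar\lambda),\mu-\bar\lambda\rangle\le0\qquad(\mu\in D).$$

Taking $\mu=0$ and using (3.7), we see that $|\bar\lambda|<1$. We may therefore take $\mu=\bar\lambda+t\mu'$ with any $\mu'\in C^*$ and small $t>0$. This gives $-z(\bar\lambda)\in C^{**}=C$, that is, $y\in G(S)+C$. □

THEOREM 3.1. *Let $S$ have continuous tangents, let $C\subset\mathbb R^N$ be a closed convex cone, and let $G:X\to\mathbb R^N$ be locally Lipschitz. If $0\notin\operatorname{int}(G(S)+C)$, then there are $\lambda\in C^*$ with $|\lambda|=1$ and $c\in[0,\infty)$ such that $c$ is a generalized stationary value of $L_\lambda$. In particular, $L_\lambda$ has a sequence (3.2) at the level $c$. The same is true of every locally Lipschitz function that equals $L_\lambda$ on $S$.*

*Proof.* By Lemma 3.2 there are $\lambda\in\Omega$ and a compact set $K$ with $c:=c(L_\lambda,K)\ge0$. This number is finite and depends only on $L_\lambda|_S$. Apply Lemma 3.1 and Remark 3.1. □

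COROLLARY 3.1. *Let $S$ have continuous tangents, and let $g:X\to\mathbb R^p$ and $h:X\to\mathbb R^l$ be locally Lipschitz. Suppose that the system $g(x)<0$, $h(x)=0$, $x\in S$ has no solution. Then there is $(\beta,\gamma)$, with $\beta\ge0$ and $|(\beta,\gamma)|_1=1$, such that $\langle\beta,g\rangle+\langle\gamma,h\rangle$ has a nonnegative generalized stationary value. So does every locally Lipschitz function equal to it on $S$.*

*Proof.* Take $G=(g,h)$ and $C=\mathbb R^p_+\times\{0\}$. For no $\varepsilon>0$ does $(-\varepsilon,\dots,-\varepsilon;0)$ belong to $G(S)+C$. Apply Theorem 3.1 and rescale the multiplier. □

The following two examples show the limits of this rule.

EXAMPLE 3.1. *The limiting subdifferential cannot replace Clarke's.* On $S=\mathbb R^2$ let

$$f(w,s)=e^{-s}-e^s|w|,\qquad h(w,s)=w.$$

The system $f<0$, $h=0$ has no solution. For $\alpha>0$, the function $\alpha f+\gamma h$ is the minimum of two smooth functions. Its limiting subgradients are among the vectors

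$$\big(\gamma\pm\alpha e^s,\ -\alpha(e^{-s}+e^s|w|)\big).$$

Their norms are at least $\max\{\alpha e^s-|\gamma|,\alpha e^{-s}\}$, which has a positive infimum over $s$. For $\alpha=0$ and $\gamma\ne0$ the gradient is a nonzero constant. So no nonzero multiplier has a sequence (3.2) in the limiting sense. In Clarke's sense, $(0,-e^{-k})\in\partial f(0,k)$ provides one.

EXAMPLE 3.2. *The set $S$ cannot be an arbitrary closed set.* Let $\psi(w,s)=\big(\max\{0,\,1/(4s^4)-w^2\}\big)^2$. This function is of class $C^1$ for $s>0$, and $|\nabla\psi|\le1$ for $s\ge1$. It vanishes, together with its gradient, where $|w|\ge1/(2s^2)$, and it is positive elsewhere. For $e=\pm1$ put

$$S_e=\{(w,s,t,u)\in\mathbb R^4:\ s\ge1,\ t\ge1/s-esw,\ u=e\psi(w,s)\}.$$

Let $S=S_1\cup S_{-1}$, $f=t$ and $h=w$. The system $f<0$, $h=0$ has no solution in $S$. Each $S_e$ is the image of a convex set under a $C^1$ change of coordinates, so its tangent cones are obtained by linearizing the active constraints.

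For each $p=(w,s,t,u)\in S$ there is a sign $e$ with

$$p\in S_e,\qquad ew\ge-1/(2s^2),\qquad T_{S_e}(p)\subset T_S(p).$$

To see this, consider three cases.

- Suppose $p$ lies in only one set $S_e$. Take this $e$. The inequality $ew<-1/(2s^2)$ would force $p\in S_{-e}$.
- Suppose $p$ lies in both sets and $|w|>1/(2s^2)$. Take $e=\operatorname{sign}w$. Then $S=S_e$ near $p$.
- Otherwise $p$ lies in both sets and $|w|=1/(2s^2)$. Take $e=-\operatorname{sign}w$. The constraint on $t$ is inactive for $S_{-e}$, and $\nabla\psi=0$, so $T_{S_e}(p)\subset T_{S_{-e}}(p)$. A vector tangent to both sets is tangent to their union, by the sequential description of tangency.

Consequently $T_S(p)$ contains $v_1$ and $\pm v_2$, where

$$v_1=\big(0,\ 1,\ -1/(2s^2),\ e\,\partial_s\psi\big),\qquad v_2=\big(1/s,\ 0,\ -e,\ e\,\partial_w\psi/s\big).$$

Both vectors have norm at most $2$. For $L=\alpha f+\gamma h$ with $\alpha\ge0$ this gives

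$$\nu_L(p)\ge\tfrac12\max\{\alpha/(2s^2),\ |\gamma/s-e\alpha|\}.$$

If $\alpha>0$, the right side has a positive infimum. If $\alpha=0$, then $(1+|p|)\nu_L(p)\ge|\gamma|/2$. By Remark 3.1, no nonzero multiplier has any generalized stationary value.

## 4. Alternative Theorems without Attainment and Application to a Vector Optimization Problem

In this section $S$ has continuous tangents. The maps $f:X\to\mathbb R^m$, $g:X\to\mathbb R^p$ and $h:X\to\mathbb R^l$ are locally Lipschitz. A *Lagrangian* of $(f,g;h)$ is a function

$$\langle\alpha,f\rangle+\langle\beta,g\rangle+\langle\gamma,h\rangle,\qquad\alpha\ge0,\ \beta\ge0.$$

Lagrangians of $(g;h)$ are defined in the same way. Put

$$q(x)=\max\{\max_jg_j(x),\ \max_k|h_k(x)|\},\qquad q_+=\max\{q,0\},$$

with $q_+=0$ if $g$ and $h$ are both absent.

Following [22], $(g;h)$ is *invex-infine* on $S$ at $u\in S$ if, for all $x\in S$, $\xi_j\in\partial g_j(u)$ and $\xi_k'\in\partial h_k(u)$, there is $\eta\in T_S(u)$ with

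$$g_j(x)-g_j(u)\ge\langle\xi_j,\eta\rangle,\qquad h_k(x)-h_k(u)=\langle\xi'_k,\eta\rangle\qquad\text{for all }j,k.$$

For $(f,g;h)$, the components of $f$ are treated like those of $g$.

DEFINITION 4.1. A locally Lipschitz function $L$ is *asymptotically invex* on $S$ if no number $c>\inf_SL$ is a generalized stationary value of $L$.

PROPOSITION 4.1. *A Lagrangian $L$ of $(f,g;h)$ is asymptotically invex on $S$ in each of the following cases:*

*(a) $(f,g;h)$ is invex-infine at every point of $S$, and $L$ has the KL property at every level above $\inf_SL$;*

*(b) for each $x\in S$ there is a weight $\omega$ with $L(u)-L(x)\le\omega(\|u\|)\nu_L(u)$ for all $u\in S$;*

*(c) $S$ and $L$ are convex.*

*Proof.* (a) Let $u$ be stationary. By the sum rule, there are subgradients of the components whose combination $\zeta$, formed with the multipliers of $L$, lies in $-N_S(u)$. Given $x\in S$, take the corresponding $\eta$. Then $L(x)-L(u)\ge\langle\zeta,\eta\rangle\ge0$. So no stationary point lies above the level $\inf_SL$.

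(b) Given $c>\inf_SL$, choose $x\in S$ with $L(x)<c$. Then $\omega(\|u\|)\nu_L(u)\ge c-L(x)>0$ whenever $L(u)\ge c$. This excludes stationary points at the level $c$ and gives (3.1) with a linear $\varphi$.

(c) Condition (b) holds with $\omega(r)=1+\|x\|+r$. □

In (a) and (b), all the constants and functions may depend on the multiplier in an arbitrary way.

LEMMA 4.1. *Let every Lagrangian of $(f,g;h)$ be asymptotically invex on $S$, where $f$ may be absent. Suppose that the system*

$$f(x)<0,\quad g(x)\le0,\quad h(x)=0,\quad x\in S \tag{4.1}$$

*has no solution. Then some Lagrangian $L$ is nonnegative on $S$, and either $\alpha\ne0$ or $L$ is not identically zero on $S$.*

*Proof.* Let $\mathcal K$ be the cone of restrictions to $S$ of Lagrangians of $(g;h)$, and let $\mathcal W=\mathcal K\cap(-\mathcal K)$. Let $\tilde g$ consist of those $g_j$ whose restrictions are not in $\mathcal W$. Let $\tilde h$ consist of Lagrangians of $(g;h)$ whose restrictions form a basis of the vector space $\mathcal W$.

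Any solution of $f<0$, $\tilde g<0$, $\tilde h=0$ in $S$ would solve (4.1). So Corollary 3.1 applies to this system and gives a nonzero multiplier $(\alpha,\tilde\beta,\tilde\gamma)$. On $S$, the corresponding function equals a Lagrangian $L$ of $(f,g;h)$ with the same $\alpha$. Hence $L$ has a generalized stationary value $c\ge0$, and $\inf_SL\ge c\ge0$ by asymptotic invexity.

Suppose that $\alpha=0$ and $L=0$ on $S$. If $\tilde\beta_j>0$, then $-\tilde g_j|_S\in\mathcal K$, contrary to the choice of $\tilde g$. So $\tilde\beta=0$, and then $\tilde\gamma=0$ by linear independence. This is a contradiction. □

THEOREM 4.1. *Assume that every Lagrangian of $(g;h)$ is asymptotically invex on $S$. Then exactly one of the following statements holds:*

*(a) for every $\varepsilon>0$ there is $x\in S$ with $g_j(x)\le\varepsilon$ and $|h_k(x)|\le\varepsilon$ for all $j,k$;*

*(b) there are $\beta\ge0$, $\gamma$ and $\varepsilon>0$ with $\langle\beta,g(x)\rangle+\langle\gamma,h(x)\rangle>\varepsilon$ for all $x\in S$.*

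*In case (b),*

$$\inf_Sq=\max_{\beta\ge0,\ |(\beta,\gamma)|_1=1}\ \inf_S\big(\langle\beta,g\rangle+\langle\gamma,h\rangle\big). \tag{4.2}$$

*Moreover, whenever (1.1) has no solution, some Lagrangian of $(g;h)$ is nonnegative and not identically zero on $S$.*

*Proof.* The Lagrangian $L_\lambda$ with multiplier $\lambda=(\beta,\gamma)$ satisfies $L_\lambda\le|\lambda|_1q$. So (a) and (b) exclude each other, and the inequality $\ge$ holds in (4.2).

If (a) fails, then $\delta=\inf_Sq>0$. The system

$$g_j-\delta<0,\qquad h_k-\delta<0,\qquad-h_k-\delta<0\qquad(\text{all }j,k)$$

has no solution in $S$. By Corollary 3.1, some convex combination of these functions has a nonnegative generalized stationary value. This combination is $L_\lambda-\delta$ for some $\lambda$ with $|\lambda|_1\le1$. Asymptotic invexity gives $\delta\le\inf_SL_\lambda\le|\lambda|_1\delta$. This proves (b) and (4.2).

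The last assertion is Lemma 4.1 with $f$ absent. □

When $q$ attains its minimum on $S$, statement (a) says that (1.1) is solvable. We then recover the conclusion of [22, Theorem 4.1].

DEFINITION 4.2. *Condition (R)* holds if every Lagrangian of $(g;h)$ that is nonnegative on $S$ vanishes identically on $S$.

REMARK 4.1. Condition (CQ) of [22] at a solution $x_0$ of (1.1) says that

$$0\in\sum_j\beta_j\partial g_j(x_0)+\sum_k\gamma_k\partial h_k(x_0)+N_S(x_0),\qquad\beta\ge0,\qquad\langle\beta,g(x_0)\rangle=0$$

together force $(\beta,\gamma)=0$. It implies (R). Indeed, a Lagrangian of $(g;h)$ that is nonnegative on $S$ vanishes at $x_0$ and is minimized there, so its multiplier satisfies these relations. Unlike (CQ), condition (R) allows repeated equalities and equalities written as pairs of inequalities.

THEOREM 4.2. *Let $m\ge1$, and assume that every Lagrangian of $(f,g;h)$ is asymptotically invex on $S$. Consider the following statements:*

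*(a) system (4.1) has a solution;*

*(b) there are $\alpha\ge0$ with $\alpha\ne0$, $\beta\ge0$ and $\gamma$ such that*

$$\langle\alpha,f(x)\rangle+\langle\beta,g(x)\rangle+\langle\gamma,h(x)\rangle\ge0\qquad(x\in S).$$

*If (R) holds, then exactly one of (a) and (b) holds. Whether or not (R) holds, (b) is equivalent to the existence of $M\ge0$ with*

$$\max_if_i(x)+Mq_+(x)\ge0\qquad(x\in S). \tag{4.3}$$

*Proof.* Clearly (a) and (b) exclude each other. If (a) fails, take the Lagrangian given by Lemma 4.1. Condition (R) rules out $\alpha=0$, so (b) holds.

If (b) holds, we may assume $|\alpha|_1=1$. Then (4.3) holds with $M=|(\beta,\gamma)|_1$.

Conversely, (4.3) says that the functions $f_i+M\phi$, with $\phi\in\{0,g_j,h_k,-h_k\}$, are never all negative at one point of $S$. By Corollary 3.1, a convex combination of them has a nonnegative generalized stationary value. This combination is a Lagrangian with $|\alpha|_1=1$. By asymptotic invexity it is nonnegative on $S$. □

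Theorem 4.2 of [22] assumes that $\max\{\max_if_i,q\}$ attains its minimum, that the system $f\le0$, $g\le0$, $h=0$ is solvable in $S$, and that (CQ) holds. The first two assumptions are absent here, and the third is weakened to (R). For the following class, nothing beyond everywhere invex-infineness has to be added in their place.

COROLLARY 4.1. *Let $S\subset\mathbb R^n$ be a nonempty finite union of polyhedra, and let the components of $f,g,h$ be piecewise linear-quadratic. If $(g;h)$ is invex-infine at every point of $S$, the conclusions of Theorem 4.1 hold. If $m\ge1$ and $(f,g;h)$ is invex-infine at every point of $S$, the conclusions of Theorem 4.2 hold.*

*Proof.* Combine Propositions 2.1(b), 3.1 and 4.1(a). □

EXAMPLE 4.1. *Attainment can fail in Corollary 4.1.* Let $S=\{(x,z):z\ge1\}$ and $g=(x^2,\ xz+1)$.

This map is invex at every point of $S$. If $x>0$, both components have negative derivative in the tangent direction $(-1,0)$. If $x<0$, the same is true of $(1,b)$ for large $b$. In both cases a large multiple serves as $\eta$. If $x=0$, a large multiple of $(-1,0)$ serves, because $g_1$ is minimal there.

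System (1.1) has no solution, but $q(-1/z,z)\to0$ as $z\to\infty$. So approximate solvability in Theorem 4.1(a) cannot be replaced by solvability. Adding $1$ to both components gives an instance of (4.2) in which $\inf_Sq=1$ is not attained.

EXAMPLE 4.2. *Corollary 4.1 is false in degree three, even for polynomials on $S=\mathbb R^5$.* The nonnegative polynomial

$$P(x,y)=(x^2y+x+1)^2+x^2$$

has no critical point. Indeed, $P_x=2$ when $x=0$, while $P_y=0$ and $x\ne0$ imply $P_x=2x$. We lower its degree by the device of Bass, Connell and Wright [4]. Put

$$h_1=x^2y+x+1-w,\qquad h_2=u+x^2,\qquad h_3=v+wy,$$

$$f=1+P-h_1^2-2h_2h_3=1+x^2+2w(x+1)-w^2-2uv-2uwy-2vx^2.$$

All four functions have degree at most three, and $(x,y,h_1,h_2,h_3)$ are global coordinates on $\mathbb R^5$. In these coordinates one sees that the Jacobian of $(f,h)$ has rank four everywhere. So $(f;h)$ is invex-infine at every point. One also sees that every Lagrangian with a nonzero multiplier is unbounded below; in particular (R) holds for $h$.

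However, $f\ge13/16$ wherever $\max_k|h_k|\le1/4$. Thus both statements of Theorem 4.2 fail. Both statements of Theorem 4.1 also fail, with $g=f$.

Finally, consider the vector optimization problem

$$\text{(VOP)}\qquad\text{minimize }f(x)\quad\text{subject to }x\in S_1:=\{x\in S:g(x)\le0,\ h(x)=0\}.$$

Call $y\in\mathbb R^m$ a *proper bound* of (VOP) if there is $M>0$ with

$$\max_i\big(y_i-f_i(x)\big)\le M\max_i\big(f_i(x)-y_i\big)\qquad(x\in S_1). \tag{4.4}$$

A point $x_0\in S_1$ is properly efficient in the sense of Geoffrion [15] exactly when $f(x_0)$ is a proper bound. A proper bound need not be a value of $f$, so the next theorem also applies to problems without efficient solutions.

THEOREM 4.3. *Assume that every Lagrangian of $(f,g;h)$ is asymptotically invex on $S$ and that (R) holds. Then $y$ is a proper bound of (VOP) if and only if there are $\lambda>0$, $\beta\ge0$ and $\gamma$ with*

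$$\langle\lambda,f(x)\rangle+\langle\beta,g(x)\rangle+\langle\gamma,h(x)\rangle\ge\langle\lambda,y\rangle\qquad(x\in S). \tag{4.5}$$

*Proof.* Write $d=f-y$ and $d_{\max}=\max_id_i$.

Assume (4.4). Put $\theta=1/(mM)$ and $w_i=d_i+\theta\sum_jd_j$. On $S_1$ we have $d_j\ge-Md_{\max}$ for all $j$, and therefore

$$\max_iw_i\ge d_{\max}-\theta mMd_{\max}=0.$$

So the system $w<0$ has no solution in $S_1$. The Lagrangians of $(w,g;h)$ differ by constants from Lagrangians of $(f,g;h)$, so Theorem 4.2 applies. It gives a multiplier $(\alpha,\beta,\gamma)$ with $|\alpha|_1=1$, and (4.5) holds with $\lambda_i=\alpha_i+\theta$.

Conversely, (4.5) gives $\langle\lambda,d\rangle\ge0$ on $S_1$. There we have $d_{\max}\ge0$ and

$$-\lambda_id_i\le\sum_{j\ne i}\lambda_jd_j\le|\lambda|_1d_{\max}.$$

So (4.4) holds with $M=|\lambda|_1/\min_i\lambda_i$. □

For $y=f(x_0)$ with $x_0\in S_1$, inequality (4.5) says that $\langle\beta,g(x_0)\rangle=0$ and that $x_0$ minimizes the Lagrangian on $S$. This is the characterization of proper efficiency in [22, Theorem 4.4].
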